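# Relaxed Stochastic Gradient Methods under Heavy-Tailed Noises in Weakly Convex Optimization: A Faster Rate and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that gradient noise has only a bounded $p$-th central moment, $p\in(1,2]$, and let $q=p/(p-1)$. Zhu, Xu, Wang and Ji (2026) proved that projected SGD finds an $\varepsilon$-stationary point of a weakly convex function on a compact convex set with $\widetilde{\mathcal O}(\varepsilon^{-2q})$ samples. Under the same assumptions, we show that averaging each projected step with the current iterate lowers this to $\mathcal O(\varepsilon^{-(q+4-p)})$. The method has two constant coefficients and never clips or normalizes. The exponent improves for every $p<2$, and confidence $1-\delta$ costs only an additive $\mathcal O(\varepsilon^{-(q+2)}\log(1/\delta))$. We prove a matching lower bound for every rule that chooses the two coefficients before seeing the current sample. Without averaging, every such rule needs $\Omega(\varepsilon^{-2q})$ samples. We also show that vanilla SGD attains $\mathcal O(\varepsilon^{-2q})$ without compactness.

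## 1. Introduction

We consider the problem

$$\min_{x\in\mathcal X} f(x),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex and $f$ is $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. At the iterate $x_t$, an oracle returns a random vector $g_t$. Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $g_t$.

**Assumption 1.1** ($p$-BCM). The mean $\nabla_t:=\mathbb E_t g_t$ belongs to $\partial f(x_t)$. For some $p\in(1,2]$ and $\sigma>0$, the noise $\xi_t:=g_t-\nabla_t$ satisfies $\mathbb E_t\|\xi_t\|^p\le\sigma^p$.

This covers the usual *memoryless* oracles, for which the law of $g_t$ depends only on $x_t$. Throughout, $q:=p/(p-1)\ge2$.

The main theorem of Zhu et al. (2026, Theorem 4.2) states that projected SGD has complexity $\widetilde{\mathcal O}(\varepsilon^{-2q})$ when $\mathcal X$ is compact. The interest of this result is that the method takes no account of the size of the sampled gradient. Methods that do, such as clipped SGD, can reach the exponent $q+2$. Existing lower bounds for SGD suggest that this adaptivity is needed to get below $2q$, which raises our first question.

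*Q1: On a compact domain, can a projected stochastic subgradient method with constant coefficients beat the exponent $2q$?*

Compactness enters the proof of Zhu et al. through a bound on the length of a step. It is not clear from that proof whether convergence requires it.

*Q2: Does vanilla SGD keep its guarantee on unbounded domains?*

Finally, time-varying or history-dependent coefficients might do better than constant ones.

*Q3: What is the best possible complexity if the coefficients may depend on the whole past, but not on the current sample?*

We answer these questions for the relaxed iteration

$$x_{t+1}=(1-\beta_t)x_t+\beta_t\,\Pi_{\mathcal X}(x_t-\eta_tg_t),\qquad \eta_t>0,\quad\beta_t\in(0,1].\tag{2}$$

Vanilla SGD is the case $\beta_t\equiv1$. Our contributions are as follows.

1. On any compact domain, constant $(\eta,\beta)$ give complexity $\mathcal O(\varepsilon^{-(q+4-p)})$ in expectation, and $\mathcal O(\varepsilon^{-(q+4-p)}+\varepsilon^{-(q+2)}\log(1/\delta))$ with probability $1-\delta$. The exponent drops by $(2-p)^2/(p-1)$, which answers Q1.
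2. On any closed convex domain, vanilla SGD has complexity $\mathcal O(\varepsilon^{-2q})$, with no dependence on the diameter. This answers Q2.
3. No rule that chooses $(\eta_t,\beta_t)$ before seeing $g_t$ improves on the better of these two bounds, even at its best iterate. In the noise-dominated regime of Corollary 5.2, the bounds match up to a factor depending only on $p$. This answers Q3.

*Table 1. Exponent of $1/\varepsilon$ on compact domains.*

| Method | Coefficients depend on $g_t$ | Exponent | $p=1.5$ | $p=1.2$ | $p=1.1$ |
|---|---|---|---|---|---|
| SGD (Zhu et al., 2026) | no | $2q$ | 6 | 12 | 22 |
| **Relaxed SGD (this paper, tight)** | **no** | $q+4-p$ | **5.5** | **8.8** | **13.9** |
| Clip-SGD, high probability (Zhu et al., 2026) | yes | $2q$ | 6 | 12 | 22 |
| Clip-SGD, expectation (Tyurin et al., 2026) | yes | $q+2$ | 5 | 8 | 13 |

Relaxation does not reach the best clipped exponent, and our lower bound shows that it cannot. It reduces the gap from $q-2$, which diverges as $p\to1$, to $2-p<1$.

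## 2. Related Work

**Unclipped methods with heavy tails.** Liu (2026a) analyzes classical online algorithms on bounded domains. The nonconvex application in that paper confines each update to a small auxiliary ball. For smooth nonconvex objectives, Liu (2026b) and Fatkhullin et al. (2026) show that SGD has complexity $\mathcal O(\varepsilon^{-2q})$ without compactness. Our Theorem 4.4 is the nonsmooth, constrained counterpart of their results. Fatkhullin et al. also prove a matching lower bound for deterministic non-increasing step-sizes. Li et al. (2026) observe that projection limits the effect of extreme updates. We know of no earlier result that uses the projection onto $\mathcal X$ to improve the exponent $2q$.

**Clipping and lower bounds.** For smooth problems, the optimal exponent is $q+2$, and clipping or normalization attains it (Zhang et al., 2020; Liu & Zhou, 2025). Tyurin et al. (2026, Table 77) report this exponent in expectation for clipped SGD on weakly convex problems. Li & Pan (2026) show that $\varepsilon^{-4}$ queries are needed for weakly convex functions even without noise. Our hard objective is a variant of the chain of Carmon et al. (2020), and we slow progress along it with the rare-reveal device of Arjevani et al. (2023). We add rare samples that undo part of the progress already made.

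**Relaxation and weak convexity.** Averaging an operator with the identity goes back to Mann (1953) and Krasnosel'skii (1955). Stochastic versions of (2) appear, under finite variance, in Rosasco et al. (2020). The iteration is therefore classical, and our contribution is its heavy-tailed complexity. We use the Moreau-envelope potential of Davis & Drusvyatskiy (2019).

## 3. Preliminary

**Notations.** The norm is Euclidean, $\Pi_{\mathcal X}$ is the projection, and $a\wedge b=\min\{a,b\}$. The number $D\in(0,\infty]$ bounds the diameter of $\mathcal X$. Constants in $\mathcal O,\Omega,\Theta$, and constants written $C$, depend only on $p$. The value of $C$ may change between occurrences. We use $0^0=1$.

**Assumption 3.1.** The function $f$ is closed, proper and $\rho$-weakly convex with $\rho>0$. Also $f(x_1)-f^*\le\Delta$ for some $\Delta>0$, where $f^*=\inf_{\mathcal X}f$.

**Assumption 3.2.** We have $\mathcal X\subseteq\operatorname{int}\operatorname{dom}f$, and all subgradients at points of $\mathcal X$ have norm at most $G$.

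**Moreau envelope.** Define

$$F(x):=f_{1/2\rho}(x)=\min_{y\in\mathcal X}\{f(y)+\rho\|y-x\|^2\},$$

and let $\hat x$ be the minimizer. Then $\nabla F(x)=2\rho(x-\hat x)$. Write

$$u_t:=x_t-\hat x_t,\qquad A_T:=\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2.$$

As in Zhu et al. (2026), the *$\varepsilon$-complexity* is the number $T$ of samples needed to guarantee $\frac1T\sum_t\mathbb E\|\nabla F(x_t)\|\le\varepsilon$. We take the worst case over all dimensions. Either $\mathbb EA_T\le\varepsilon^2$ or $\mathbb E\sqrt{A_T}\le\varepsilon$ is sufficient.

Our upper bounds use $\Delta$ only through $F(x_1)-f^*\le\Delta$. Since $F-f^*\le\rho D^2$ on $\mathcal X$, one may replace $\Delta$ by $\Delta\wedge\rho D^2$ in all of them.

We call the problem *noise-dominated* if $(\sigma/\varepsilon)^q\ge(G/\varepsilon)^2$. For $p<2$, this holds for all sufficiently small $\varepsilon$.

## 4. Relaxed SGD with Heavy-Tailed Noises

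> **Algorithm 1** Relaxed SGD
>
> **Input:** $x_1\in\mathcal X$, step-sizes $\eta_t>0$, weights $\beta_t\in(0,1]$.
>
> **For** $t=1,\dots,T$: draw $g_t$ at $x_t$, set $d_t=\Pi_{\mathcal X}(x_t-\eta_tg_t)-x_t$, and set $x_{t+1}=x_t+\beta_td_t$.

In this section, $\eta_t\equiv\eta$ and $\beta_t\equiv\beta$. Using $\hat x_t$ as a candidate in the definition of $F(x_{t+1})$ gives

$$F(x_{t+1})\le F(x_t)+2\rho\beta\langle u_t,d_t\rangle+\rho\beta^2\|d_t\|^2.\tag{3}$$

The descent term is linear in $\beta$. The last term, which carries the cost of outliers, is quadratic in $\beta$, and $\|d_t\|\le D$. A small $\beta$ should therefore help.

The obstacle is that projection also biases the descent term, and decreasing $\beta$ does not reduce this bias relative to the descent. The estimate in Zhu et al. (2026, Lemma 4.1) leads to an error of order $(\eta\sigma)^pD^{2-p}$, which would cancel the gain. The following lemma replaces $D$ in the bias by $\|u_t\|$, the quantity we are driving to zero.

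**Lemma 4.1.** *Under Assumptions 1.1, 3.1 and 3.2 with $D<\infty$,*

$$\mathbb E_t\langle u_t,d_t\rangle\le-\eta\rho\|u_t\|^2+\tfrac12\eta^2G^2+2(\eta\sigma)^p\|u_t\|^{2-p},\tag{4}$$

$$\mathbb E_t\|d_t\|^2\le2\eta^2G^2+2(\eta\sigma)^pD^{2-p}.\tag{5}$$

This yields our main upper bound.

**Theorem 4.2.** *Under Assumptions 1.1, 3.1 and 3.2 with $D<\infty$, fix $\eta>0$ and $\beta\in(0,1]$, and set*

$$\mathcal E:=32\rho\eta G^2+256\sigma^2(\rho\eta)^{2/q}+12\beta\rho\sigma^p\eta^{p-1}D^{2-p}.$$

*Then $\mathbb EA_T\le\frac{4\Delta}{\beta\eta T}+\mathcal E$. Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$A_T\le\frac{4\Delta}{\beta\eta T}+\mathcal E+\frac{16\rho D^2\log(1/\delta)}{\eta T}.\tag{6}$$

**Corollary 4.3.** *In the setting of Theorem 4.2, let $0<\varepsilon\le\rho D$ and choose*

$$N=128\Big(\frac G\varepsilon\Big)^2+\Big(\frac{32\sigma}\varepsilon\Big)^q,\qquad\eta=\frac1{\rho N},\qquad\beta=1\wedge\frac{\varepsilon^2N^{p-1}}{48\sigma^p(\rho D)^{2-p}}.$$

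*Then $A_T\le\varepsilon^2$ with probability at least $1-\delta$ whenever*

$$T\ge\frac{16\rho\Delta}{\varepsilon^2}\Big[N+48\Big(\frac\sigma\varepsilon\Big)^p\Big(\frac{N\rho D}\varepsilon\Big)^{2-p}\Big]+\frac{64\rho^2D^2N}{\varepsilon^2}\log\frac1\delta.\tag{7}$$

*In the noise-dominated regime, the right side is*

$$\mathcal O\left(\frac{\rho\Delta}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^q\Big(\frac{\rho D}\varepsilon\Big)^{2-p}+\Big(\frac{\rho D}\varepsilon\Big)^2\Big(\frac\sigma\varepsilon\Big)^q\log\frac1\delta\right).\tag{8}$$

*For $\mathbb EA_T\le\varepsilon^2$, the logarithmic terms can be omitted.*

The coefficients do not depend on $\delta$. For $p<2$ and fixed $\delta$, the confidence term is of lower order. On compact domains, (8) therefore also improves the bound $\mathcal O(\varepsilon^{-2q}\log^q(1/\delta))$ that Zhu et al. (2026, Theorem 5.1) obtain with clipping.

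The in-expectation bound loses nothing outside the noise-dominated regime. Put $\lambda=\rho D/\varepsilon\ge1$ and take $\Delta\le\rho D^2$. Ignoring its logarithm, the bound proved by Zhu et al. is $T_0=(\lambda G/\varepsilon)^2+(\lambda\sigma/\varepsilon)^q$. Since $\lambda^2N=\mathcal O(T_0)$, the first term of (7) is

$$\mathcal O\Big(\lambda^2N+(\lambda^2N)^{2-p}\big((\lambda\sigma/\varepsilon)^q\big)^{p-1}\Big)=\mathcal O(T_0).$$

We next remove compactness for vanilla SGD.

**Theorem 4.4.** *Under Assumptions 1.1, 3.1 and 3.2, with $\mathcal X$ possibly unbounded, let $\beta=1$ and $\Sigma_\delta=\sigma(3T/\delta)^{1/p}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$A_T\le B_\delta^2:=\frac{4\Delta}{\eta T}+8\rho\eta\Big(G^2+\frac{\Sigma_\delta^2}T\Big)+\frac{4\Sigma_\delta^2}{T^2}.\tag{9}$$

*With $\eta=\sqrt{\Delta/(2\rho(G^2T+\Sigma_1^2))}$ and $\varepsilon\le G\wedge\sqrt{\rho\Delta}$, the $\varepsilon$-complexity is*

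$$\mathcal O\left(\frac{\rho\Delta G^2}{\varepsilon^4}+\Big(\frac{\sigma\sqrt{\rho\Delta}}{\varepsilon^2}\Big)^q\right).\tag{10}$$

## 5. Lower Bounds with Heavy-Tailed Noises

Call a rule for $(\eta_t,\beta_t)$ *predictable* if it fixes both numbers before $g_t$ is drawn. Such a rule may use all earlier samples, private randomness, and full knowledge of $f$. Every deterministic schedule is predictable, whether monotone or not. Clipping is not predictable, because it makes $\eta_t$ depend on $g_t$.

Define

$$T^*:=\frac{\rho\Delta}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^q\min\left\{\Big(\frac{\rho D}\varepsilon\Big)^{2-p},\Big(\frac{\sqrt{\rho\Delta}}\varepsilon\Big)^{q-2}\right\},\qquad T^*_{\rm SGD}:=\Big(\frac{\sigma\sqrt{\rho\Delta}}{\varepsilon^2}\Big)^q.$$

The second entry of the minimum corresponds to $T^*_{\rm SGD}$.

**Theorem 5.1.** *Let $D<\infty$, $\rho\Delta\le G^2\wedge\rho^2D^2$, and $0<\varepsilon\le(\sigma\wedge\sqrt{\rho\Delta})/500$. For every predictable rule and every $T$, there is an instance satisfying Assumptions 1.1, 3.1 and 3.2, with diameter at most $D$, on which Algorithm 1 obeys*

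$$\mathbb P\Big(\min_{t\le T}\|\nabla F(x_t)\|\le\varepsilon\Big)\le\frac{CT}{T^*}.\tag{11}$$

*If $\beta_t\equiv1$, then (11) holds with $T^*_{\rm SGD}$ in place of $T^*$. The objective has a $\rho$-Lipschitz gradient. For deterministic schedules, the oracle can be taken memoryless.*

**Corollary 5.2.** *Suppose that $\rho\Delta\le G^2\wedge\rho^2D^2$, that $\varepsilon\le(\sigma\wedge\sqrt{\rho\Delta})/1000$, and that the problem is noise-dominated. Over domains of diameter at most $D$, the best $\varepsilon$-complexity of Algorithm 1 among predictable rules is $\Theta(T^*)$. Among predictable rules with $\beta_t\equiv1$, it is $\Theta(T^*_{\rm SGD})$. Constant coefficients attain both.*

For fixed finite $D$ and $\varepsilon\to0$, the exact exponents are thus $q+4-p$ with relaxation and $2q$ without it. In particular, no predictable choice of step-sizes alone could have improved the exponent of Zhu et al.

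## 6. Conclusion

A constant relaxation weight makes projected SGD polynomially faster under infinite-variance noise, and high confidence adds only a lower-order term. The exponent $q+4-p$ is optimal for iteration (2) among all predictable rules. Vanilla SGD needs no compactness, but its exponent remains $2q$ even on compact sets.

Our tuning uses $p$ and the other problem constants. We do not claim that the dependence on $\delta$ is optimal. For history-dependent rules, the hard oracle is also history-dependent, as Assumption 1.1 allows. It remains open whether a method with momentum and predetermined coefficients can reach the exponent $q+2$ on every compact domain.

## A. Useful Lemmas

The three lemmas in this appendix are standard.

**Lemma A.1.** *For $x\in\mathcal X$, $u=x-\hat x$ and $v\in\partial f(x)$,*

$$\langle v,u\rangle\ge\rho\|u\|^2,\qquad\|\nabla F(x)\|\le2G,\qquad\|\nabla F(x)\|^2\le4\rho(F(x)-f^*).$$

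*Proof.* The function minimized by $\hat x$ is $\rho$-strongly convex, so $f(x)\ge f(\hat x)+\frac32\rho\|u\|^2$. Weak convexity gives $f(\hat x)\ge f(x)-\langle v,u\rangle-\frac\rho2\|u\|^2$. Adding these proves the first claim. It implies $\rho\|u\|\le G$, which is the second. The third follows from $F(x)\ge f^*+\rho\|u\|^2$. ∎

**Lemma A.2** (a form of Freedman, 1975). *Let $Y_t$ be bounded and adapted, and let $\theta>0$ satisfy $\theta Y_t\le1$. With probability at least $1-\delta$,*

$$\sum_{t\le T}Y_t\le\sum_{t\le T}\mu_t+\frac{\log(1/\delta)}\theta,\qquad\mu_t:=\mathbb E_tY_t+\theta\,\mathbb E_tY_t^2.$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb E_te^{\theta Y_t}\le e^{\theta\mu_t}$. Hence $\exp(\theta\sum_{t\le T}(Y_t-\mu_t))$ has mean at most one. Apply Markov's inequality. ∎

**Lemma A.3** (von Bahr & Esseen, 1965). *Real martingale differences $Z_t$ satisfy $\mathbb E|\sum_tZ_t|^p\le2\sum_t\mathbb E|Z_t|^p$ for $p\in[1,2]$.*

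## B. Missing Proofs

### B.1. Proof of Lemma 4.1

Drop the index $t$ and set $r=\eta\|\xi\|$. For a vector $w$, let $d(w)=\Pi_{\mathcal X}(x-\eta w)-x$. The projection inequality, tested at $\hat x\in\mathcal X$, reads $\langle\eta w+d(w),u+d(w)\rangle\le0$. Therefore

$$\langle u,d(w)\rangle\le-\eta\langle w,u\rangle-\eta\langle w,d(w)\rangle-\|d(w)\|^2\le-\eta\langle w,u\rangle+\tfrac14\eta^2\|w\|^2.\tag{12}$$

Taking $w=g$ gives

$$\langle u,d\rangle\le-\eta\langle g,u\rangle+\tfrac12\eta^2G^2+\tfrac12r^2.$$

Alternatively, nonexpansiveness gives $\|d(g)-d(\nabla)\|\le r$. Taking $w=\nabla$ in (12) then yields

$$\langle u,d\rangle\le-\eta\langle\nabla,u\rangle+\tfrac14\eta^2G^2+r\|u\|\le-\eta\langle g,u\rangle+\tfrac14\eta^2G^2+2r\|u\|.$$

Both bounds hold for every realization. Also

$$r^2\wedge r\|u\|\le(r^2)^{p-1}(r\|u\|)^{2-p}=r^p\|u\|^{2-p}.$$

Hence

$$\langle u,d\rangle\le-\eta\langle g,u\rangle+\tfrac12\eta^2G^2+2r^p\|u\|^{2-p}.$$

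Taking conditional expectations and using Lemma A.1 proves (4).

For (5), note that $\|d\|\le D\wedge(\eta G+r)\le\eta G+(D\wedge r)$ and $(D\wedge r)^2\le r^pD^{2-p}$. ∎

### B.2. Proof of Theorem 4.2

Let $Y_t=\langle u_t,d_t\rangle+\frac\beta2\|d_t\|^2$ and $\theta=1/(2D^2)$. Summing (3) gives

$$\sum_{t\le T}Y_t\ge-\frac\Delta{2\rho\beta}.\tag{13}$$

Since $\|u_t\|,\|d_t\|\le D$, we have $\theta|Y_t|\le3/4$ and

$$\theta Y_t^2\le\Big(\frac{\|u_t\|^2}{D^2}+\frac{\beta^2}4\Big)\|d_t\|^2.$$

Define $\mu_t$ as in Lemma A.2. By Lemma 4.1 and $\|u_t\|^2D^{-p}\le\|u_t\|^{2-p}$,

$$\begin{aligned}\mu_t&\le\mathbb E_t\langle u_t,d_t\rangle+\Big(\frac{\|u_t\|^2}{D^2}+\frac{3\beta}4\Big)\mathbb E_t\|d_t\|^2\\&\le-\eta\rho\|u_t\|^2+4(\eta\sigma)^p\|u_t\|^{2-p}+4\eta^2G^2+\tfrac32\beta(\eta\sigma)^pD^{2-p}.\end{aligned}$$

Let $s=(8\eta^{p-1}\sigma^p/\rho)^{1/p}$. The bias is absorbed by the descent term, because

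$$4(\eta\sigma)^p\|u_t\|^{2-p}=\tfrac12\eta\rho\,s^p\|u_t\|^{2-p}\le\tfrac12\eta\rho\,(s^2+\|u_t\|^2).$$

Moreover, $4\rho^2s^2=4\cdot8^{2/p}\sigma^2(\rho\eta)^{2/q}\le256\sigma^2(\rho\eta)^{2/q}$. Consequently,

$$\mu_t\le\frac\eta{8\rho}\big(\mathcal E-\|\nabla F(x_t)\|^2\big).\tag{14}$$

Since $\mathbb E_tY_t\le\mu_t$, taking expectations in (13) proves the bound on $\mathbb EA_T$.

Lemma A.2, (13) and (14) show that, with probability at least $1-\delta$,

$$-\frac\Delta{2\rho\beta}\le\frac{\eta T}{8\rho}(\mathcal E-A_T)+2D^2\log\frac1\delta.$$

Rearranging gives (6). ∎

### B.3. Proof of Corollary 4.3

The stated coefficients make each of the three terms of $\mathcal E$ at most $\varepsilon^2/4$. They also satisfy

$$\frac1{\rho\beta\eta}=\frac N\beta\le N+48\Big(\frac\sigma\varepsilon\Big)^p\Big(\frac{N\rho D}\varepsilon\Big)^{2-p}.$$

Under (7), the other two terms of (6) therefore sum to at most $\varepsilon^2/4$. The in-expectation claim follows in the same way.

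In the noise-dominated regime, $N=\Theta((\sigma/\varepsilon)^q)$. The identity $p+q(2-p)=q$ then gives (8). ∎

### B.4. Proof of Theorem 4.4

Write $B=B_\delta$, $\Sigma=\Sigma_\delta$ and $w_t=\nabla F(x_t)$. If $\eta\ge1/(2\rho)$, then $A_T\le4G^2\le B^2$ by Lemma A.1. So assume $\eta<1/(2\rho)$.

Nonexpansiveness gives $F(x_{t+1})\le f(\hat x_t)+\rho\|u_t-\eta g_t\|^2$. Expanding and using Lemma A.1,

$$F(x_{t+1})\le F(x_t)-\tfrac\eta2\|w_t\|^2-\eta\langle w_t,\xi_t\rangle+2\rho\eta^2(G^2+\|\xi_t\|^2).\tag{15}$$

Let $\tau$ be the first $t$ with $\sum_{s\le t}\|w_s\|^2>TB^2$. The event $\{t<\tau\}$ is determined before $g_t$ is drawn. Thus

$$M:=\sum_{t\le T}\mathbb 1_{t<\tau}\langle w_t,\xi_t\rangle$$

is a sum of martingale differences. Lemma A.3 and Hölder's inequality give

$$\mathbb E|M|^p\le2\sigma^p\,\mathbb E\sum_{t\le T}\mathbb 1_{t<\tau}\|w_t\|^p\le2\sigma^pTB^p.$$

Hence $\mathbb P(|M|>\Sigma B)\le2\delta/3$. Since $(\sum_{t\le T}\|\xi_t\|^2)^{p/2}\le\sum_{t\le T}\|\xi_t\|^p$, we also have $\mathbb P(\sum_{t\le T}\|\xi_t\|^2>\Sigma^2)\le\delta/3$.

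Suppose that neither event occurs and that $\tau\le T$. Sum (15) over $t<\tau$, and use $\frac\eta2\|w_\tau\|^2\le F(x_\tau)-f^*$ from Lemma A.1. This gives

$$B^2<\frac1T\sum_{t\le\tau}\|w_t\|^2\le\frac{2\Delta}{\eta T}+4\rho\eta\Big(G^2+\frac{\Sigma^2}T\Big)+\frac{2\Sigma B}T.$$

Because $2\Sigma B/T\le B^2/2+2\Sigma^2/T^2$, the right side is at most $B^2$. This contradiction proves (9).

Next, $B_\delta\le\delta^{-1/p}B_1$. Integrating the quantiles gives $\mathbb E\sqrt{A_T}\le qB_1$. For the stated step-size,

$$B_1^2=\frac{8\sqrt{2\rho\Delta(G^2T+\Sigma_1^2)}}T+\frac{4\Sigma_1^2}{T^2}=\mathcal O\Big(\frac{G\sqrt{\rho\Delta}}{\sqrt T}+\frac{\sigma\sqrt{\rho\Delta}}{T^{1/q}}+\frac{\sigma^2}{T^{2/q}}\Big).$$

Solving $qB_1\le\varepsilon$ and using $\varepsilon\le\sqrt{\rho\Delta}$ gives (10). ∎

### B.5. Proof of Theorem 5.1

The objective forces the iterates to traverse $K$ coordinates in order. Whenever the coefficients would permit fast progress, the oracle cancels it with a rare sample that resets the most recent coordinates.

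**Normalization.** Replace $f(x)$ by $c_1f(c_2x)$ and $\mathcal X$ by $\mathcal X/c_2$, and rescale the oracle and $\varepsilon$ accordingly. This maps trajectories to trajectories once $\eta_t$ is divided by $c_1c_2^2$. It preserves $\rho\Delta/\varepsilon^2$, $G/\varepsilon$, $\sigma/\varepsilon$ and $\rho D/\varepsilon$.

We may therefore assume $\rho=18$ and $\varepsilon=1/6$. The hypotheses then imply $\sigma\ge28$, $\Delta\ge288$, $G^2\ge18\Delta$ and $D^2\ge\Delta/18$. Set

$$K=\lfloor\Delta/288\rfloor,\qquad R=D/8,\qquad a=(14/\sigma)^q\le\tfrac14,\qquad m=q/2\ge1,\qquad\kappa=12m.$$

Note that $1\le\sqrt K\le D/4=2R$.

**The objective and the domain.** Let $S(y)=3y^2-2y^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $\phi(y)=S(y-1)$ and $\psi(y)=S((y+2)/5)$. For $z\in\mathbb R^K$, with the convention $z_0=2$, define

$$f(z)=-\sum_{i=1}^K\phi(z_{i-1})\psi(z_i),\qquad\mathcal X=\{z:\ z_i\le2\text{ for all }i,\ \ \|z_-\|\le R\},$$

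where $z_-$ is the coordinatewise negative part. The initial point is $0$.

Both $\phi$ and $\psi$ take values in $[0,1]$. Their derivatives take values in $[0,3/2]$ and are $6$-Lipschitz. Each summand of $f$ therefore has a $9$-Lipschitz gradient. Since each coordinate occurs in at most two summands, $\nabla f$ is $18$-Lipschitz. Also $-3\le\partial_if\le0$ and $-K\le f\le0$.

The set $\mathcal X$ is compact and convex, with diameter at most $2\sqrt K+2R\le3D/4$. Thus the initial gap, the gradient norm and the diameter are at most $\Delta-1$, $G-1$ and $D-1$, respectively.

We will use the following description of the projection:

$$\|y_-\|\le R\quad\Longrightarrow\quad\Pi_{\mathcal X}(y)=(y_i\wedge2)_{i\le K}.\tag{16}$$

Indeed, the right side is the projection onto the larger set $\{z:z_i\le2\text{ for all }i\}$, and it lies in $\mathcal X$.

Let $\mathcal S$ consist of the points for which some $j\le K$ satisfies

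$$z_1,\dots,z_{j-1}\in[1,2],\qquad z_j\in[0,1),\qquad z_{j+1}=\dots=z_K=0.$$

Define the progress $\ell(z)=\sum_{i=1}^K(z_i\wedge1)$. On $\mathcal S$ it equals $j-1+z_j$. Since $\phi$ and $\phi'$ vanish on $(-\infty,1]$, we have $\partial_if(z)=0$ for $z\in\mathcal S$ and $i>j$.

**No point of $\mathcal S$ is $\varepsilon$-stationary.** Let $z\in\mathcal S$. If $\|z-\hat z\|\ge1$, then $\|\nabla F(z)\|\ge36$.

Otherwise, $\hat z_K<2$ and every coordinate of $\hat z$ exceeds $-1$. Let $i$ be the first index with $\hat z_i<2$. Then $\phi(\hat z_{i-1})=1$, so

$$\partial_if(\hat z)\le-\psi'(\hat z_i)\le-24/125.$$

Increasing coordinate $i$ is a feasible direction at $\hat z$. Optimality therefore gives $\partial_if(\hat z)+2\rho(\hat z_i-z_i)\ge0$. Hence $\|\nabla F(z)\|\ge24/125>\varepsilon$.

**The oracle.** Outside $\mathcal S$, the oracle returns the exact gradient. Suppose that the current point is $z\in\mathcal S$ and the current coefficients are $(\eta,\beta)$. By predictability, the law of the sample may depend on them. Write $v=\nabla f(z)$, $\ell=\ell(z)$, and

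$$\alpha=\beta\eta,\qquad h=\beta(\eta\wedge a),\qquad k=\Big\lfloor\ell\wedge\frac{\beta^2R^2}8\Big\rfloor,\qquad W=\{j-k,\dots,j-1\}.$$

Call the step *active* if

$$k\ge\kappa\qquad\text{and}\qquad\frac{\kappa h}k\le\Big(\frac{\sigma h}{22\sqrt k}\Big)^p.\tag{17}$$

Set $b=\kappa h/k$ on active steps and $b=0$ otherwise. In both cases, $b\le h\le\alpha\wedge a$.

The oracle returns $g_i=v_i$ for $i\notin W\cup\{j\}$. The remaining coordinates are drawn as follows.

| Outcome | Probability | $g_i$ for $i\in W$ | $g_j$ |
|---|---|---|---|
| retreat | $b$ | $z_i/\alpha$ | $z_j/\alpha$ |
| advance | $a$ | $(v_i-bz_i/\alpha)/(1-b)$ | $(v_j-bz_j/\alpha)/a$ |
| idle | $1-a-b$ | $(v_i-bz_i/\alpha)/(1-b)$ | $0$ |

**The oracle satisfies Assumption 1.1.** Averaging each column shows that $\mathbb Eg=v$.

On $W$, the noise equals $\zeta\,(z/\alpha-v)_W$, where $\zeta=1$ with probability $b$ and $\zeta=-b/(1-b)$ otherwise. We have $\mathbb E|\zeta|^p\le2b$ and

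$$\|(z/\alpha-v)_W\|\le\sqrt k\,(2/\alpha+3)\le5\sqrt k/h.$$

On coordinate $j$, we have $|v_j|\le3$. Also $|g_j|\le1/h$ on a retreat, and $|g_j|\le4/a$ on an advance because $b\le\alpha$.

Minkowski's inequality now gives

$$(\mathbb E\|g-v\|^p)^{1/p}\le\frac{10b^{1/p}\sqrt k}h+\frac{b^{1/p}}h+4a^{-1/q}+3\le\frac{11b^{1/p}\sqrt k}h+7a^{-1/q}\le\sigma.$$

Here we used that $k\ge1$ whenever $b>0$, followed by (17) and the definition of $a$.

**The effect of one step.** On an advance or an idle step, $g\le0$ and $g_i=0$ for $i>j$. By (16), no coordinate decreases, and coordinates beyond $j$ stay at zero. An idle step leaves $\ell$ unchanged. An advance increases it by some

$$\iota\le\min\{1,\ 2\beta,\ 4\beta\eta/a\},\qquad\text{so that}\qquad a\iota\le4h.\tag{18}$$

On a retreat, let $y=z-\eta g$. For $i\in W\cup\{j\}$ we have $y_i=(1-1/\beta)z_i\le0$, and elsewhere $y_i\ge z_i\ge0$. Thus

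$$\|y_-\|\le2\sqrt{k+1}/\beta\le\sqrt{8k}/\beta\le R.$$

By (16), each coordinate in $W\cup\{j\}$ becomes $(1-\beta)z_i+\beta y_i=0$. Earlier coordinates remain in $[1,2]$, and later ones remain zero. The new progress is at most $\ell-k$.

In every case, the next point lies in $\mathcal S$ unless its progress equals $K$.

**The drift of $\ell^m$.** Let $\Gamma$ be the conditional expected change of $\ell^m$ in one step. By (18) and $\ell^m-(\ell-k)^m\ge k\ell^{m-1}$,

$$\Gamma\le4mh(\ell+1)^{m-1}-bk\ell^{m-1}.\tag{19}$$

On an active step, $\ell\ge k\ge12m$, so $(\ell+1)^{m-1}\le3\ell^{m-1}$. Since $bk=12mh$, this gives $\Gamma\le0$.

On an inactive step, we claim that

$$h\le Ca(k+1)^{1-m}.\tag{20}$$

If $k<\kappa$, this follows from $h\le a$. Otherwise, the second condition in (17) fails, so $h^{p-1}<\kappa(22/\sigma)^pk^{p/2-1}$. Raising this to the power $1/(p-1)$ gives (20), because $(p/2-1)/(p-1)=1-m$.

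There are now two cases for an inactive step.

*Case 1: $\ell\le\beta^2R^2/8$.* Then $\ell+1\le2(k+1)$, and (19)–(20) give $\Gamma\le Ca$.

*Case 2: $\ell>\beta^2R^2/8$.* Then $k+1>\beta^2R^2/8$, and (20) gives

$$h\le Ca(\beta R)^{2-q}.\tag{21}$$

We also have $h\le a\beta$. Since $(2-q)(p-1)=p-2$, a weighted geometric mean of these two bounds eliminates $\beta$:

$$h\le(a\beta)^{2-p}\big(Ca(\beta R)^{2-q}\big)^{p-1}\le CaR^{p-2}.$$

As $\ell+1\le2K$, we obtain $\Gamma\le CaK^{m-1}R^{p-2}$.

Thus every step from $\mathcal S$ satisfies

$$\Gamma\le Ca\max\{1,\ K^{m-1}R^{p-2}\}.\tag{22}$$

If $\beta=1$, then (21) and $R^2\ge K/4$ give $h\le CaK^{1-m}$ in Case 2. In that situation, (22) improves to $\Gamma\le Ca$.

**The hitting time.** Let $\tau$ be the first $t$ with $x_t\notin\mathcal S$. No iterate before $\tau$ is $\varepsilon$-stationary. Moreover, $\ell(x_1)=0$, and $\ell(x_\tau)=K$ when $\tau$ is finite. Summing (22) up to $\tau\wedge T$ yields

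$$K^m\,\mathbb P(\tau\le T)\le\mathbb E\,\ell(x_{\tau\wedge T})^m\le CaT\max\{1,K^{m-1}R^{p-2}\}.$$

Therefore

$$\mathbb P(\tau\le T)\le\frac{CT}{K\sigma^q\min\{K^{m-1},R^{2-p}\}}.$$

Undoing the normalization gives (11). For $\beta_t\equiv1$, the denominator is $K^m\sigma^q=\Theta(T^*_{\rm SGD})$.

**A memoryless oracle.** Suppose that the schedule is deterministic. Choose $\nu\in(0,1]$ with $\nu\sum_{t\le T}\eta_t\le1$. Add a noiseless coordinate $c\in[0,1]$, started at $0$, and add the term $-\nu c$ to the objective.

Up to time $T$, the projection never alters this coordinate, so at time $t$ it equals $\nu\sum_{s<t}\beta_s\eta_s$. These values are distinct. The query point therefore determines $t$, and hence $(\eta_t,\beta_t)$, which makes the oracle memoryless. At all other values of $c$, let it return the exact gradient.

The gap, the gradient bound and the diameter each grow by at most $1$, which the construction allows. The Moreau envelope separates over the product domain, so its gradient norm does not decrease. The preceding argument applies unchanged. ∎

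### B.6. Proof of Corollary 5.2

In the noise-dominated regime, (10) is $\mathcal O(T^*_{\rm SGD})$. Taking the better of this bound and the in-expectation form of (8) gives $\mathcal O(T^*)$.

For the lower bounds, apply Theorem 5.1 with accuracy $2\varepsilon$. If $D=\infty$, use a finite diameter large enough that the second entry attains the minimum in $T^*$. When $T$ is a sufficiently small multiple of $T^*$, all $T$ iterates satisfy $\|\nabla F(x_t)\|>2\varepsilon$ with probability at least $1/2$. Hence $\frac1T\sum_t\mathbb E\|\nabla F(x_t)\|>\varepsilon$. The same argument with $T^*_{\rm SGD}$ covers $\beta_t\equiv1$. ∎
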